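# How Far Pairwise Density Bounds Go in the Partially Linear Additive Model for Longitudinal/Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of additive models for repeated measures has been stated under the assumption that every pair of covariates has a density bounded away from zero and infinity. We determine what this assumption can deliver. Suppose that each pairwise density lies between $c>0$ and $C$ times the product of its marginals. With $D=3$ covariates the additive components are always identified, and the best stability constant is of order $c^2/C$ when $c\le 1/3$ and $C\ge 8$. With $D=4$ we construct a design with positive polynomial pairwise densities under which no component can be estimated consistently. For $D\ne3$ we find the best constant exactly, provided that $D$ is even or $C\ge3-2c$. The unidentified directions span at most $(1-c)(C-1)(D-1)^2$ dimensions. Designs with piecewise constant densities attain this order when $C\ge2-c$ and $(1-c)D\ge6$, and show that the leading constant cannot be lowered. Finally, pairwise bounds that also cover the linear covariate guarantee positive information for its coefficient with two nonparametric covariates, but not with three.

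**Keywords:** Additive models; Concurvity; Hyperovals; Identifiability; Information bound; Repeated measures; Smooth backfitting

## 1 Introduction

We study how much the two-dimensional marginals of a design determine about estimation in an additive model. There are $n$ independent individuals, each seen at $J$ visits, and

$$Y_{ij}=Z_{ij}^\top\theta+m_0+\sum_{d=1}^D m_d(X_{idj})+\epsilon_{ij},\qquad (\epsilon_{i1},\dots,\epsilon_{iJ})^\top\sim\text{Normal}(0,\Sigma).\tag{1}$$

The errors are independent of the covariates, and $\Sigma$ is positive definite.

Carroll et al. (2009) fit (1) by smooth backfitting, a method due to Mammen et al. (1999). Their algorithm uses only one- and two-dimensional smoothers, and their condition on the $X$'s correspondingly involves only pairwise densities. Under that condition they state that every $m_d$ is estimated at the one-dimensional rate. They also obtain an efficient estimator of $\theta$, assuming that its information is positive. Cheng et al. (2014) treat general link functions. They too bound the pairwise densities, and they invoke those bounds, with a lemma of Stone, to identify the components.

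Separating the components in a stable way requires an inequality

$$\operatorname{var}\Big\{\sum_{d=1}^D f_d(X_d)\Big\}\ \ge\ \lambda\sum_{d=1}^D\operatorname{var}f_d(X_d)\tag{2}$$

with $\lambda>0$. An exact relation $\sum_d f_d(X_d)=0$ among nonconstant functions is called concurvity (Buja et al. 1989), and Donnell et al. (1994) study the associated eigenvalue problem. Stone (1985, 1994) proves (2), but from bounds on the *joint* density. Pairwise information is known to suffice for two variables (Bickel et al. 1991). It also determines the best $\lambda$ when the pairs are Gaussian (Guo and Zhang 2022) or independent, a case treated by Jirak et al. (2026). We know of no sharp results under general pairwise bounds.

We show that three covariates are exceptional: arbitrarily weak pairwise bounds imply (2), and we find the order of the constant. From four covariates on, pairwise bounds guarantee (2) only if they force every pair to be within order $1/D$ of independence. In particular, the componentwise results of Carroll et al. (2009) and the identifiability claim of Cheng et al. (2014) need a further assumption when $D\ge4$. The failure can be extensive. With all pairwise densities within one percent of uniform, the number of unidentified directions can still grow like $D^2$.

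Section 2 treats the constant in (2), and Section 3 the size of the unidentified part. Section 4 gives the consequences for $\theta$, and Section 5 has concluding remarks. All proofs are in the appendix.

## 2 Pairwise Bounds and the Additive Components

### 2.1 Assumptions and Notation

Write $(X_1,\dots,X_D)\in[0,1]^D$ for the covariates at one visit and $P$ for their law. Let $p_d$ and $p_{ds}$ be the one- and two-dimensional densities, and put $r_{ds}(x,y)=p_{ds}(x,y)/\{p_d(x)p_s(y)\}$. Let $0\le c<1<C$.

**ASSUMPTIONS**

- **A1.** Any two distinct covariates $X_{idj}$, $X_{isk}$ of an individual have a continuously differentiable density on $[0,1]^2$ that is bounded away from zero and infinity.
- **B(c, C).** For all $d\neq s$, $c\le r_{ds}\le C$.

A1 is the design condition of Carroll et al. (2009). It implies B$(c,C)$ at each visit, for some $c>0$ and $C<\infty$.

Let $\lambda_D(c,C)$ be the largest $\lambda$ for which (2) holds for all square integrable $f_d$ and all $P$ satisfying B$(c,C)$. Let $N(P)$ be the dimension of the space of centered, square integrable tuples $(f_1,\dots,f_D)$ with $\sum_d f_d(X_d)=0$ almost surely.

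Applied to estimation errors, (2) bounds the total squared error of the centered components by $1/\lambda$ times that of their sum. If instead every visit has law $P$ and $N(P)>0$, then different components give the same distribution of the data.

### 2.2 Three Covariates

**Proposition 1.** *(a) Let $V,X_1,X_2$ be random elements whose laws satisfy, for some $c>0$,*

$$P_{V,X_1}\ge c\,P_V\otimes P_{X_1},\qquad P_{V,X_2}\ge c\,P_V\otimes P_{X_2},\qquad P_{X_1,X_2}\le C\,P_{X_1}\otimes P_{X_2}.\tag{3}$$

*Then, for all square integrable $f,g,h$,*

$$\operatorname{var}\{f(V)+g(X_1)+h(X_2)\}\ \ge\ \frac{c^2}{16C}\operatorname{var}f(V).$$

*In particular, $\lambda_3(c,C)\ge c^2/(48C)$.*

*(b) If $0<c\le1/3$ and $C\ge8$, then $\lambda_3(c,C)\le21c^2/C$. This remains true if only designs satisfying A1 are allowed.*

**Remark 1:** No joint density is needed, and the three variables may lie on a surface. Thus A1 does identify the components from their sum when $D\le3$. Part (b) shows that the upper bound on the densities is essential, whereas for two variables the lower bound alone suffices.

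### 2.3 Four Covariates

**Proposition 2.** *There are random variables $W_1,\dots,W_4$, each uniform on $[-1,1]$, such that $W_1+W_2+W_3+W_4=0$ and every pair has density $r/4$, where*

$$r(x,y)=\frac13+\frac{(1-xy)^2}{2}+\frac{(1-x^2)(1-y^2)}4\ \in\ \Big[\frac13,\frac73\Big].\tag{4}$$

To use this in (1) with $D\ge4$, put $X_d=(1+W_d)/2$ for $d\le4$. Take any further covariates to be independent and uniform, and take independent visits. Then A1 holds.

Adding $2x-1$ to each of $m_1,\dots,m_4$ preserves their smoothness, their centering and the law of the data. Hence, for every estimator $\widehat m_d$ with $d\le4$, at one of these two parameter values

$$E\int_0^1\{\widehat m_d(x)-m_d(x)\}^2dx\ \ge\ \frac14\int_0^1(2x-1)^2dx=\frac1{12}.$$

This holds for all $n$, $J$ and $\Sigma$, even when $\theta$ and the design law are known.

**Remark 2:** The componentwise limits in Section 2.2 and Proposition 1 of Carroll et al. (2009) therefore cannot hold under their stated assumptions when $D\ge4$. The example does not contradict their result for $\theta$.

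For $D\ge5$ there is a simpler example, the uniform law on a central slice of the cube (Appendix A.6). For $D=4$ that law violates A1, because its pairwise densities have a kink and vanish at two corners. Our variables are instead the vertical components of the sides of a random equilateral quadrilateral in space. Constant sums with prescribed *univariate* marginals are the subject of complete mixability (Wang and Wang 2011).

### 2.4 The Best Constant in Other Dimensions

**Proposition 3.** *Let $D\ge2$ and $\varepsilon=\min(1-c,\,C-1)$.*

*(a) We have $\lambda_D(c,C)\ge\{1-(D-1)\varepsilon\}_+$. Equality holds if $D$ is even, and also if $D\ge5$ is odd and $C\ge3-2c$. In these cases the constant is unchanged if only designs satisfying A1 are allowed.*

*(b) For each $\eta>0$ and all sufficiently large $D$, there is a design satisfying A1 for which $\sum_dX_d$ is constant and $|r_{ds}-1|\le(1+\eta)/D$ for all $d\ne s$.*

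**Remark 3:** The inequality in (a) is the usual diagonal dominance bound; the content of (a) is the equality. For $0<c\le1/2$ and $C\ge3$, that bound is exact in every dimension except $D=3$. There it gives zero, while the true constant is positive.

## 3 The Unidentified Part

### 3.1 Its Largest Possible Dimension

Bounded pairwise densities make the conditional expectation operators compact, so $N(P)$ is finite. The next result says how large it can be.

**Proposition 4.** *(a) Assume B$(c,C)$ and let $0\le\eta<1$. Any linear space of centered tuples on which $\operatorname{var}\sum_df_d\le\eta\sum_d\operatorname{var}f_d$ has dimension at most $(1-c)(C-1)(D-1)^2/(1-\eta)^2$. In particular,*

$$N(P)\le(1-c)(C-1)(D-1)^2.\tag{5}$$

*(b) Let $q\ge2$ be a power of two, let $t$ and $\ell$ be positive integers, and let $D=t(q+1)$. There is a design with uniform marginals and piecewise constant density for which*

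$$1-\frac1t\le r_{ds}\le1+\frac{2\ell-1}t,\qquad N(P)\ge\ell q^2 .$$

*(c) If $C\ge2-c$ and $(1-c)D\ge6$, some design satisfying B$(c,C)$ has $N(P)\ge(1-c)(C-1)D^2/54$.*

Take $\ell=1$ and $\varepsilon=1/t$. For the values of $D$ in (b),

$$(\varepsilon D-1)^2\ \le\ \max\{N(P):|r_{ds}-1|\le\varepsilon\text{ for all }d\ne s\}\ \le\ (\varepsilon D-\varepsilon)^2 .$$

The ratio of the two sides tends to one as $q\to\infty$, so the leading constant in (5) cannot be lowered. For $t=1$, where $c=0$, the two sides coincide.

**Remark 4:** Part (a) gives a substitute for Stone's lemma. After discarding at most $4(1-c)(C-1)(D-1)^2$ eigendirections, (2) holds with $\lambda=1/2$ on their orthogonal complement.

The designs in (b) are not smooth. For $t\ge2$, Lemma 1 in the appendix turns them into designs that satisfy A1 and the same bounds. The $\ell q^2$ relations then hold to any prescribed accuracy, although not exactly. So A1 does not reduce the order of the number of directions that must be discarded.

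### 3.2 What Must Be Added to A1

**Proposition 5.** *Let $2\le k\le D$. Consider designs that satisfy A1 and in which every $k$ of $X_1,\dots,X_D$ have an almost everywhere positive joint density. If $2k>D$, all such designs have $N(P)=0$. If $2k\le D$, one of them has $\sum_dX_d$ constant.*

Thus positivity is needed for just over half of the covariates at a time.

## 4 The Parametric Component

The efficient information for $\theta$ in (1) is the matrix $S_Z(\Sigma)$ of Carroll et al. (2009). It is given by

$$a^\top S_Z(\Sigma)a=\inf_g E(U^\top\Sigma^{-1}U),\qquad U_j=a^\top Z_{ij}-g(X_{i1j},\dots,X_{iDj}),\tag{6}$$

where $g$ ranges over additive functions with square integrable components. They assume that this matrix is invertible. We ask when that follows from pairwise bounds.

**Proposition 6.** *(a) Let $D=2$, and suppose that (3) holds at each visit with $V=Z_{ij}$. Then, in the positive semidefinite order,*

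$$S_Z(\Sigma)\ \ge\ \frac{c^2}{16\,C\,\lambda_{\max}(\Sigma)}\sum_{j=1}^J\operatorname{cov}(Z_{ij}).$$

*For $0<c\le1/3$ and $C\ge8$, some such design with nonconstant scalar $Z$ satisfies A1 and has $S_Z(\Sigma)\le62(c^2/C)\operatorname{var}(Z_{i1})\operatorname{trace}(\Sigma^{-1})$.*

*(b) Let $D\ge3$. There is a design with scalar $Z$ in which all pairs of covariates, including the $Z_{ij}$, have polynomial densities on $[0,1]^2$ with values in $[1/3,7/3]$, and yet $S_Z(\Sigma)=0$ for every $\Sigma$.*

*(c) Let $D=1$ and $J=2$, and let $\Sigma$ have unit variances and correlation $\rho$. With $W$ as in Proposition 2, take*

$$(Z_{i1},\,2X_{i11}-1,\,Z_{i2},\,2X_{i12}-1)=(W_1,-W_2,-W_3,W_4).$$

*Then $S_Z(\Sigma)=16/\{9(1+\rho)(3-\rho)\}$. With the same law at each visit but independent visits, $S_Z(\Sigma)=16/\{27(1-\rho^2)\}$.*

**Remark 5:** For discrete $Z$, such as a genotype, the first two conditions in (3) say that $\Pr(Z=z\mid X_d)\ge c\Pr(Z=z)$ for each covariate separately. This allows $Z$ to be a function of $(X_1,X_2)$, in which case a model without additivity carries no information about $\theta$. Part (a) therefore guarantees, from pairwise bounds alone, a gain from additivity of the kind studied by Yu et al. (2011). The case $D=2$ is that of the simulations and the data analysis in Carroll et al. (2009).

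**Remark 6:** Those simulations show large gains in precision when the errors are highly correlated. Part (c) shows that pairwise bounds do not ensure such gains, even with one nonparametric covariate. Every pair of covariates has full support, yet the information decreases as $\rho$ rises from zero to one. At $\rho=0.9$ it is one seventh of its value under independent visits.

## 5 Discussion and Conclusions

Pairwise densities are all that smooth backfitting computes. Bounds on them guarantee identification for up to three covariates, counting a linear one, and beyond that only near pairwise independence. With more covariates one should assume (2) directly or use the condition of Proposition 5.

Several cases remain open. We have not found $\lambda_D(c,C)$ for odd $D\ge5$ when $C<3-2c$, and for $D=3$ we have only its order, in the range of Proposition 1(b). We also do not know whether order $D^2$ *exact* relations can occur with continuously differentiable densities and fixed $c>0$ and $C$.

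## Appendix: Proofs and Complements

### A.1 From Discrete to Smooth Designs

For finitely valued variables $F_1,\dots,F_D$, the *pair ratios* are the numbers $\Pr(F_d=x,F_s=y)/\{\Pr(F_d=x)\Pr(F_s=y)\}$.

**Lemma 1.** *Suppose that the pair ratios lie in $[c,C]$. There are step functions $\phi_d$ and a design with uniform marginals and piecewise constant density, satisfying B$(c,C)$, such that $\{\phi_d(X_d)\}_d$ has the law of $(F_d)_d$. There are also designs with uniform marginals and positive, infinitely differentiable joint densities, satisfying B$(c,C)$, under which the law of $\{\phi_d(X_d)\}_d$ is arbitrarily close to that of $(F_d)_d$.*

*Proof.* For each $d$, divide $[0,1]$ into intervals whose lengths are the probabilities of the values of $F_d$. Given the $F$'s, draw the $X_d$ independently and uniformly from the corresponding intervals. The pairwise densities are then the pair ratios.

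For the second claim, add to the $X_d$, modulo one, independent errors with a smooth positive periodic density concentrated near zero. The marginals stay uniform, and the new pairwise densities are averages of the old ones. The probability that any $X_d$ leaves its interval can be made arbitrarily small. ∎

With independent visits, the smooth designs satisfy A1.

### A.2 Proof of Proposition 1

**Part (a).** Write $F=f(V)$, $G=g(X_1)$, $H=h(X_2)$ and $S=F+G+H$. By adding a constant to $g$ we may assume $ES=0$. Let $\|\cdot\|$ be the $L^2$ norm, and let $S_+$ and $S_-$ be the positive and negative parts of $S$. Let $a$ be a median of $F$, and choose $b$ with

$$\Pr(H<b)\le\frac c{4C}\le\Pr(H\le b).$$

By (3), $\Pr(F\ge a\mid X_1)\ge c/2$ and $\Pr(H<b\mid X_1)\le c/4$. So, given $X_1$, we have $S\ge G+a+b$ with probability at least $c/4$. With $T=(G+a+b)_+$, this yields

$$\|T\|\le2c^{-1/2}\|S_+\|.\tag{A.1}$$

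On the event $A=\{H\le b\}$ we have $a-F=a+G+H-S\le T+S_-$. Using (3) for the pairs $(V,X_2)$ and $(X_1,X_2)$,

$$\{c\Pr(A)\}^{1/2}\|(a-F)_+\|\le\|1_A(a-F)_+\|\le\{C\Pr(A)\}^{1/2}\|T\|+\|S_-\|.$$

Now (A.1) and $\Pr(A)\ge c/(4C)$ give

$$\|(a-F)_+\|\le\frac{2C^{1/2}}c\big(\|S_+\|+\|S_-\|\big)\le\frac{(8C)^{1/2}}c\|S\|.$$

The same argument for $-f,-g,-h$, with median $-a$, bounds $\|(F-a)_+\|$. Hence $\operatorname{var}F\le E(F-a)^2\le16Cc^{-2}\operatorname{var}S$. Under B$(c,C)$, let each of the three covariates play the role of $V$ and add the inequalities.

**Part (b).** Put

$$p=4/C\le1/2,\qquad\beta=cp^2,\qquad w=2c\beta\le1/18,$$

and let $\sigma$ be a fair random sign. Draw $(0,0,0)$, $(1,-1,0)$ or $(\sigma,\sigma,-2\sigma)$ with probabilities $1-p$, $p-\beta$ and $\beta$, and permute the coordinates uniformly at random. Call the resulting law $Q_0$. Its marginal $\mu_0$ satisfies $\mu_0(\pm1)=p/3$, $\mu_0(\pm2)=\beta/6$ and $\mu_0(0)\ge1-p$.

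Up to order and a common change of sign, the nonzero pair ratios of $Q_0$ are as follows.

| pair | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(1,-1)$ | $(1,-2)$ |
|---|---|---|---|---|---|
| ratio | $\dfrac{1-p}{\mu_0(0)^2}$ | $\dfrac{1-cp}{2\mu_0(0)}$ | $\dfrac{3c}2$ | $\dfrac{3(1-cp)}{2p}$ | $\dfrac3p$ |

All of these lie between $\min(5/12,3c/2)$ and $3/p$.

Let $Q_1$ be the law of a random permutation of $(2\sigma,\xi,\xi')$, where $\sigma,\xi,\xi'$ are independent and $\xi,\xi'\sim\mu_0$. Put $Q=(1-w)Q_0+wQ_1$, with marginal $\mu$. Then $\mu/\mu_0$ equals $1-w/3$ at $0$ and $\pm1$, and equals $1-w/3+2c$ at $\pm2$.

Consider a pair of values, $k$ of which are $\pm2$. Relative to $\mu_0\otimes\mu_0$, the measure $wQ_1$ contributes $w/3+2ck$ at this pair. For $k=0,1,2$, the pair ratio of $Q$ is therefore at least

$$\frac{17}{18}\min\Big(\frac5{12},\frac{3c}2\Big),\qquad\frac{2c}{1+2c},\qquad\frac{4c}{(1+2c)^2},$$

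respectively. Each of these is at least $c$. Every pair ratio of $Q$ is at most

$$\Big(\frac{54}{53}\Big)^2\Big(\frac3p+\frac1{54}+\frac43\Big)\le\frac4p=C.$$

Let $(F_1,F_2,F_3)\sim Q$. The sum vanishes under $Q_0$, and $E\xi^2=2p/3+4\beta/3<1/2$. Thus

$$\operatorname{var}(F_1+F_2+F_3)\le5w=10c^2p^2,\qquad\operatorname{var}F_d\ge\frac{53}{54}\cdot\frac{2p}3 .$$

It follows that

$$\operatorname{var}(F_1+F_2+F_3)<62(c^2/C)\operatorname{var}F_d,\qquad d=1,2,3.\tag{A.2}$$

Lemma 1 completes the proof. ∎

### A.3 Proof of Proposition 2

Let $R$ be uniform on $[0,1]$, and let $B\sim\text{Beta}(2,2)$ be independent of it. Both $RB$ and $R(1-B)$ have density

$$\int_s^1 6s(y-s)y^{-3}\,dy=3(1-s)^2,\qquad 0<s<1.$$

Let $(s_1,s_2,s_3)$ be a uniformly random permutation of $(1-R,\,RB,\,R(1-B))$. The $s_k$ sum to one, and each has density $1/3+2(1-s)^2$. With $a_k=s_k^{1/2}$, define

$$v_1=(a_1,a_2,a_3),\quad v_2=(a_1,-a_2,-a_3),\quad v_3=(-a_1,a_2,-a_3),\quad v_4=(-a_1,-a_2,a_3).$$

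These are unit vectors with sum zero. Each inner product $v_d^\top v_s$, $d\neq s$, equals $2s_k-1$ for a fixed $k$. Relative to the uniform law on $[-1,1]$, it therefore has density

$$h(\tau)=\frac13+\frac{(1-\tau)^2}2\in\Big[\frac13,\frac73\Big].$$

Let $O$ be an independent, uniformly distributed rotation, and let $W_d$ be the third coordinate of $Ov_d$. Then $\sum_dW_d=0$. Each $W_d$ is uniform, since a coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform.

A rotation invariant law of two unit vectors is determined by the law of their inner product. For independent uniform vectors that inner product is uniform. Hence $(Ov_d,Ov_s)$ has density $h(u^\top v)$ relative to two independent uniform vectors $u,v$. Given their third coordinates $x,y$, such vectors satisfy

$$u^\top v=xy+\{(1-x^2)(1-y^2)\}^{1/2}\cos\varphi,$$

with $\varphi$ uniform on the circle. Averaging $h(u^\top v)$ over $\varphi$ gives (4), including its range. ∎

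### A.4 Proof of Proposition 3

**Part (a).** The measure $P_{X_d,X_s}-cP_{X_d}\otimes P_{X_s}$ is nonnegative, with marginals $(1-c)P_{X_d}$ and $(1-c)P_{X_s}$. For centered functions, the Cauchy–Schwarz inequality under this measure gives $|Ef_df_s|\le(1-c)\|f_d\|\|f_s\|$. The measure $CP_{X_d}\otimes P_{X_s}-P_{X_d,X_s}$ gives the same bound with $C-1$. Since $\sum_{d\ne s}\|f_d\|\|f_s\|\le(D-1)\sum_d\|f_d\|^2$, the lower bound follows.

For equality we first construct a law $Q$ under which the coordinates sum to zero. If $D$ is even, let $Q$ be uniform on the sign vectors with sum zero. Its pair ratios are $1\pm1/(D-1)$.

If $D\ge5$ is odd, take a random $K\in\{0,\dots,(D-1)/2\}$ with mean $D/3$ and variance $D/9$. To see that it exists, consider two laws with this mean. The one on the nearest integers has variance at most $1/4$. The one on the two endpoints has variance $D(D-3)/18\ge D/9$. A suitable mixture of them has variance $D/9$.

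Let $Q$ be the law of a random arrangement of $K$ ones, $K$ minus ones and $D-2K$ zeros. Its marginals are uniform on $\{-1,0,1\}$. The pair ratios at $(1,1)$ and $(1,-1)$ are

$$\frac{9E\{K(K-1)\}}{D(D-1)}=1-\frac1{D-1},\qquad\frac{9E(K^2)}{D(D-1)}=1+\frac2{D-1}.$$

Each row of ratios averages to one, so the ratios at $(1,0)$ and $(0,0)$ take these same two values, respectively.

In either case, mix $Q$ with the product of its marginals, giving $Q$ the weight $w=\min\{1,(D-1)\varepsilon\}$. The pair ratios lie in $[1-\varepsilon,1+\varepsilon]$ for even $D$ and in $[1-\varepsilon,1+2\varepsilon]$ for odd $D$. Under the stated conditions these intervals are contained in $[c,C]$. The variance of the sum is $1-w$ times the sum of the variances. Now apply Lemma 1.

**Part (b).** Choose a smooth, positive, symmetric density $g$ on $[-1,1]$ whose variance satisfies $\sigma^{-2}<1+\eta$. Write $g_\nu$ for its $\nu$-fold convolution. Give $(W_1,\dots,W_D)$ the density proportional to $\prod_dg(w_d)$ on the hyperplane $\sum_dw_d=0$. With $\nu=D-2$, every pair has density proportional to $g(x)g(y)g_\nu(x+y)$. For $\nu\ge3$ this is positive and continuously differentiable on $[-1,1]^2$.

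The characteristic function $\psi$ of $g$ is real, is $O(1/|u|)$, and satisfies $|\psi(u)|<1$ for $u\ne0$. Laplace's method gives

$$\frac{\int u^2\psi^\nu\,du}{\int\psi^\nu\,du}=\frac{1+o(1)}{\nu\sigma^2},\qquad\frac{\int u^4|\psi|^\nu\,du}{\int\psi^\nu\,du}=O(\nu^{-2}).$$

By Fourier inversion, uniformly for $|s|\le2$,

$$\frac{g_\nu(s)}{g_\nu(0)}=\frac{\int\cos(su)\psi^\nu\,du}{\int\psi^\nu\,du}=1-\frac{s^2}{2\nu\sigma^2}+o(\nu^{-1}).$$

Let $\tilde g$ be the symmetric density proportional to $g(x)\exp\{-x^2/(2\nu\sigma^2)\}$. The pairwise density is then proportional to

$$\tilde g(x)\tilde g(y)\{1-xy/(\nu\sigma^2)+o(\nu^{-1})\}.$$

Integrating shows that the constant of proportionality is $1+o(\nu^{-1})$ and that the marginals are $\tilde g\{1+o(\nu^{-1})\}$. So the density ratio is $1-xy/(\nu\sigma^2)+o(\nu^{-1})$, uniformly. Take $X_d=(1+W_d)/2$ and independent visits. ∎

### A.5 Proof of Proposition 4

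**Part (a).** We use a block form of the familiar trace bound on rank; see Alon (2009). On the direct sum of the centered spaces $L^2(P_{X_d})$, define

$$(\mathcal Rf)_d(x)=\sum_{s\ne d}\int\{r_{ds}(x,y)-1\}f_s(y)p_s(y)\,dy.$$

Then $\operatorname{var}\sum_df_d=\langle f,(I+\mathcal R)f\rangle$. Integrating $(r_{ds}-c)(C-r_{ds})\ge0$ against $p_dp_s$ gives $\int(r_{ds}-1)^2p_dp_s\le(1-c)(C-1)$. Hence the Hilbert–Schmidt norm satisfies

$$\|\mathcal R\|_{HS}^2\le D(D-1)(1-c)(C-1).$$

Let $\Pi$ be the orthogonal projection onto an $N$-dimensional space of the stated kind, $1\le N<\infty$. Then $\operatorname{trace}(\Pi\mathcal R)\le-(1-\eta)N$. The diagonal blocks $\Pi_{dd}$ have rank at most $N$, and their traces sum to $N$. Therefore

$$\sum_d\|\Pi_{dd}\|_{HS}^2\ge\sum_d(\operatorname{trace}\Pi_{dd})^2/N\ge N/D.$$

Since $\|\Pi\|_{HS}^2=N$, the off-diagonal blocks have total squared norm at most $N(D-1)/D$. The diagonal blocks of $\mathcal R$ vanish, so the Cauchy–Schwarz inequality gives

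$$(1-\eta)^2N^2\le\frac{N(D-1)}D\,D(D-1)(1-c)(C-1).$$

This is the claimed bound.

**Part (b).** We use a classical configuration, the dual hyperoval. Vectors supported on lines appear in the mutually unbiased bases of Wocjan and Beth (2005), and hyperovals in the frames of Fickus et al. (2016).

In the plane over the field $\mathbb F_q$, take the $q$ lines $y=ax+a^2$, $a\in\mathbb F_q$, and the line $x=0$. There is one line in each of the $q+1$ directions. *Every point lies on either none or two of them.* Indeed, for $x\ne0$ the map $a\mapsto a^2+ax$ is additive with kernel $\{0,x\}$. For $x=0$ it is a bijection, and the line $x=0$ supplies the second incidence.

Translate the whole configuration by a uniform random vector. Independently at each covered point, draw a label uniformly from $\{\pm e_1,\dots,\pm e_\ell\}$, where the $e_k$ are the coordinate vectors of $\mathbb R^\ell$. Give this label to one of the two lines through the point, and its negative to the other.

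For each direction $a$, let $V_a\in\mathbb R^{\ell q^2}$ record the labels on the line of that direction, with zeros at all other points. Then $\sum_aV_a=0$, and $V_a$ is uniform on the $q(2\ell)^q$ labeled lines of direction $a$.

For two different directions, the translation corresponds bijectively to the intersection point of the two lines. The lines are thus independent. Given the lines, their labels are independent and uniform, except that the two labels at the intersection are opposite. So the pair ratios of $(V_a,V_{a'})$ are $0$ and $2\ell$.

Now take $t$ independent copies of this system. Independently for each direction, assign its $t$ vectors to $t$ variables by a uniform random permutation. This gives variables $F_1,\dots,F_D$ with sum zero.

Two variables of the same direction come from different copies, and so are independent. Two variables of different directions come from the same copy with probability $1/t$. Their pair ratios are therefore $1-1/t$ and $1+(2\ell-1)/t$.

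For $u\in\mathbb R^{\ell q^2}$, the variables $u^\top F_d$ are centered and sum to zero. Each has variance $|u|^2/(\ell q)$, so the resulting linear map from $u$ to tuples is injective. Lemma 1 gives a design with $N(P)\ge\ell q^2$.

**Part (c).** Put $t=\lceil1/(1-c)\rceil\le2/(1-c)$, so that $D\ge3t$. Let $q$ be the largest power of two with $t(q+1)\le D$. Then $q\ge2$ and $q\ge D/(3t)$.

Let $\ell$ be the largest integer with $2\ell-1\le(C-1)t$. Since $(C-1)t\ge1$, we have $\ell\ge1$ and $\ell\ge(C-1)t/3$. Apply (b), and add independent uniform covariates to reach $D$ in all. Then B$(c,C)$ holds, and

$$N(P)\ge\ell q^2\ge\frac{(C-1)D^2}{27t}\ge\frac{(1-c)(C-1)D^2}{54}.\qquad∎$$

### A.6 Proof of Proposition 5

Suppose that $\sum_df_d(X_d)=0$. Then $f_d(X_d)=-\sum_{s\ne d}E\{f_s(X_s)\mid X_d\}$, which is bounded by A1. Let $o_d$ be the essential supremum of $f_d$ minus its essential infimum.

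For a set $K$ of $k$ indices, positivity of the joint density implies that $\sum_{d\in K}f_d(X_d)$ has essential oscillation $\sum_{d\in K}o_d$. This sum of functions equals $-\sum_{d\notin K}f_d(X_d)$, so

$$\sum_{d\in K}o_d\le\sum_{d\notin K}o_d.$$

Averaging over $K$ gives $k\sum_do_d\le(D-k)\sum_do_d$. If $2k>D$, every $o_d$ is zero.

Now let $2k\le D$. For $D=4$, use Proposition 2. For $D\ge5$, use the design in the proof of Proposition 3(b) with $g$ uniform, which satisfies A1. Any $k$ of the $W_d$ have density proportional to $g_{D-k}(w_1+\dots+w_k)$. This is positive on $(-1,1)^k$ because $k\le D-k$. ∎

### A.7 Proof of Proposition 6

**Part (a).** In (6), use $U^\top\Sigma^{-1}U\ge\sum_jU_j^2/\lambda_{\max}(\Sigma)$, and apply Proposition 1(a) at each visit with $f(V)=a^\top V$.

For the upper bound, take independent visits with the smooth design that Lemma 1 produces from (A.2). Put $Z=\phi_3(X_3)$ and $g=-\phi_1(X_1)-\phi_2(X_2)$. The $U_j$ are independent and centered, so $E(U^\top\Sigma^{-1}U)=E(U_1^2)\operatorname{trace}(\Sigma^{-1})$. The strict inequality (A.2) survives the smoothing and gives the claim.

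**Part (b).** Put $X_d=(1+W_d)/2$ for $d\le3$ and $Z=(1+W_4)/2$. Take any further covariates to be independent and uniform, and take independent visits. Then $Z=2-X_1-X_2-X_3$ is additive, so (6) vanishes.

**Part (c).** By (4), $E(W_d\mid W_s)=-W_s/3$ for $d\ne s$. Put $\xi_j=2X_{i1j}-1$ and $U_j=Z_{ij}-b\xi_j$. Then $E\{(\Sigma^{-1}U)_j\mid\xi_j\}=\kappa_j\xi_j$ for some constants $\kappa_j$. For every square integrable $h$,

$$\sum_jE\{(\Sigma^{-1}U)_jh(\xi_j)\}=(\kappa_1+\kappa_2)E\{\xi_1h(\xi_1)\}.$$

At the best $b$ this vanishes for $h(x)=x$, and hence for all $h$. So the infimum in (6) is attained by a linear function.

The $W_d$ have variances $1/3$ and covariances $-1/9$. These give

$$\tfrac12E(U_1+U_2)^2=\tfrac49(1+b^2),\qquad\tfrac12E(U_1-U_2)^2=\tfrac29(1-b)^2.$$

Consequently

$$S_Z(\Sigma)=\min_b\Big\{\frac{4(1+b^2)}{9(1+\rho)}+\frac{2(1-b)^2}{9(1-\rho)}\Big\}=\frac{16}{9(1+\rho)(3-\rho)}.$$

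With independent visits, the residuals $Z_{ij}-\xi_j/3$ are independent, have mean zero given $(\xi_1,\xi_2)$, and have variance $8/27$. They attain the infimum in (6), which equals $(8/27)\operatorname{trace}(\Sigma^{-1})=16/\{27(1-\rho^2)\}$. ∎
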